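# A Short Proof of Consistency for Mixture-of-Experts Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the mixture-of-experts simulator of Gottesman et al. (2019) is consistent, under the original assumptions and at the original rate. Whichever model the planner selects, its prediction is close to the nearest recorded transition, and one induction along these transitions proves the theorem. We need neither the true one-step errors of the two models nor the compounding-error bounds on which the original proof rests. The same argument covers the two variants of the theorem that make no assumption on planning error.

## 1. Introduction

Off-policy evaluation (OPE) asks for the value of one policy when the only data available were generated by another. Model-based methods answer by simulation. A parametric model can predict anywhere, but it may stay biased however much data it sees. A nonparametric model that replays the nearest recorded transition improves with the data, but it is unreliable far from them. The mixture-of-experts (MoE) simulator of Gottesman et al. (2019) estimates the local error of each model and uses Monte Carlo tree search (MCTS) to select one at every step.

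The main guarantee for this simulator, their Theorem 2, is consistency. Their Appendix C defines this to mean that the return error vanishes as the data set grows. The proof rests on four auxiliary results: a bound on accumulated state error, a bound on return error, a convergence lemma for the nonparametric model, and a comparison of the true and estimated errors of the parametric model.

Our contribution is a proof that uses none of the four. The original argument compares each prediction with what the environment would do *at the simulated state*. That quantity is unobserved, so it must be related to the error estimates, model by model, and then propagated along the trajectory. We compare each prediction with *the nearest recorded transition*. The nonparametric model outputs exactly this transition, and the parametric error estimate is a maximum of residuals that include this one.

We also settle two points that the original leaves implicit. Its coverage assumption is stated pointwise but used uniformly, and we show that this is justified. Its return error compares trajectories with the same actions, and we show that passing from there to convergence of the averaged value estimate requires a further condition, such as continuity of the policy.

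## 2. Background and Notation

The setting is that of Gottesman et al. (2019). States lie in $\mathcal X\subseteq\mathbb R^d$ with Euclidean distance $\Delta$, actions lie in $\mathcal A$, the horizon $T$ is finite, and $\gamma\in[0,1]$ is the discount. The transition function $f(x,a)$ and the reward function $R(x,a)$ are deterministic and Lipschitz in $x$, with constants $L_f$ and $L_R$. The value $v^{\pi_e}$ of the evaluation policy $\pi_e$ is its expected return from an initial state drawn from $p_0$.

**Models and scores.** The data are $n$ transitions collected by a behavior policy. Given a query $(y,a)$, consider the recorded states at which action $a$ was taken. Let $z$ be the one nearest to $y$, let $\mathrm{rad}_n(y,a)=\Delta(y,z)$, and let $B(y,a)$ be the set of those within distance $C$ of $y$. The radius $C<\infty$ and the fitted model may depend on the data. Each model returns a prediction and two error estimates $e_f,e_R\ge0$, which we call its *scores*.

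- The **nonparametric model** predicts $f(z,a)$ and $R(z,a)$. Its scores are $\hat L_f\Delta(y,z)$ and $\hat L_R\Delta(y,z)$. Here $\hat L_f$ and $\hat L_R$ are the largest difference quotients of $f(\cdot,a)$ and $R(\cdot,a)$ between distinct points of $B(y,a)$, or zero if there is no such pair. Thus $\hat L_f\le L_f$ and $\hat L_R\le L_R$.
- The **parametric model** predicts $\hat f(y,a)\in\mathcal X$ and $\hat R(y,a)$. Its scores are the largest nearby residuals,
$$\max_{w\in B(y,a)}\Delta\big(\hat f(w,a),f(w,a)\big)\qquad\text{and}\qquad\max_{w\in B(y,a)}\big|\hat R(w,a)-R(w,a)\big|.$$

**Planning.** A *plan* at time $t$ is a rollout from the current query to time $T$, with a choice of model at each step and later actions supplied by $\pi_e$. If $e_f(s)$ and $e_R(s)$ are its scores at time $s$, its cost is

$$J=\sum_{k=0}^{T-t}\gamma^k\Big[e_R(t+k)+L_R\sum_{j=0}^{k-1}L_f^{\,k-1-j}\,e_f(t+j)\Big].\tag{1}$$

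MCTS has *planning error* at most $\eta_n$ if, at every query, the model it selects begins a plan whose cost is within $\eta_n$ of the minimum. For random $\pi_e$, costs may be either realized or expected, since our bounds hold for every rollout.

**Return error.** The simulator starts at $\hat x_0=x_0$. At time $t$ it draws $a_t\sim\pi_e(\cdot\mid\hat x_t)$, selects a model, and takes that model's predictions at $(\hat x_t,a_t)$ as $\hat x_{t+1}$ and $\hat r_t$. In the environment, the same actions produce $x_{t+1}=f(x_t,a_t)$ and $r_t=R(x_t,a_t)$. The *return error* is $|g-\hat g|$, where
$$g=\sum_{t=0}^T\gamma^tr_t,\qquad \hat g=\sum_{t=0}^T\gamma^t\hat r_t .$$
As in the original, the simulator is *consistent* if this error tends to zero as $n\to\infty$.

The three assumptions are also the original ones. We work along a fixed sequence of data sets, so if the assumptions hold almost surely, the conclusions do too.

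**Assumption 1.** For each state $y$ and action $a$, $\mathrm{rad}_n(y,a)\to0$.

**Assumption 2.** There is an $N$ such that, for $n>N$, every set $B(y,a)$ is nonempty.

**Assumption 3.** The functions $\hat f$ and $\hat R$ are $L$-Lipschitz in the state, for a fixed $L<\infty$.

## 3. Related Work

The closest work is the proof of Gottesman et al. (2019), which is the only earlier proof of this theorem that we know. We keep two of its ideas: comparing the selected plan with the plan that always uses the nonparametric model, and bounding the residual at the nearest sample by the parametric score. In contrast to that proof, ours never uses the fact that (1) comes from a bound on the return error.

Chains of recorded transitions with small gaps between them are the "broken trajectories" of Fonteneau et al. (2010), who analyze them for Lipschitz dynamics, rewards and policies. In their terms, we observe that an MoE trajectory stays close to a broken trajectory. Giegrich et al. (2023) prove consistency of a purely nearest-neighbor simulator in stochastic environments, and note that Assumption 1 in effect requires discrete actions.

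Explicit bounds on compounding error are given by Asadi et al. (2018) and, for Lipschitz policies, by Timor et al. (2026). Carrying convergence forward one step at a time, as we do, is a classical device for Markov chains and control models (e.g. Karr, 1975; Kara and Yüksel, 2020).

## 4. Method

Section 4.1 checks that coverage is uniform, and Section 4.2 proves the theorem. The original proof takes uniform coverage for granted. A reader who does the same can skip the proof of Lemma 1 and let $\Delta$ be any metric.

### 4.1 Covering the state space

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal A$ is finite, $\mathcal X$ is bounded, and*
$$\rho_n:=\sup_{y,a}\mathrm{rad}_n(y,a)\to0 .$$

*Proof.* By Assumption 2, one finite data set contains every action and comes within $C$ of every state. So $\mathcal A$ is finite and $\mathcal X$ is bounded. For $\epsilon>0$, take a finite $\epsilon$-net $S\subseteq\mathcal X$. Then $\rho_n\le\epsilon+\max_{s\in S,\,a\in\mathcal A}\mathrm{rad}_n(s,a)$, and this finite maximum tends to zero by Assumption 1. ∎

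### 4.2 Following the nearest recorded transitions

**Theorem 1** (Theorem 2 of Gottesman et al., 2019, with its rate). *Under Assumptions 1–3 there is a constant $K=K(T,\gamma,L_f,L_R,L)$ such that, for $n>N$, every trajectory of the MCTS-MoE simulator satisfies*
$$|g-\hat g|\le K(\rho_n+\eta_n).$$
*In particular, the simulator is consistent if $\eta_n\to0$.*

*Proof.* Put $h=\rho_n+\eta_n$. Write $u\approx v$ if the distance between $u$ and $v$ is $O(h)$, with a constant depending only on $T,\gamma,L_f,L_R,L$.

Every nonparametric score is at most $\max(L_f,L_R)\rho_n$. So the plan that always uses this model costs $O(\rho_n)$, and the plan selected at time $t$ costs $O(h)$. All terms of (1) are nonnegative, so the model selected at time $t$ has

$$e_R=O(h)\qquad\text{and, if }t<T,\qquad\gamma L_R\,e_f=O(h).\tag{2}$$

Suppose first that $\gamma L_R>0$. Let $z_t$ be the nearest recorded state for the query $(\hat x_t,a_t)$, so that $z_t\approx\hat x_t$. Omitting the argument $a_t$, we have

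$$\hat x_{t+1}\approx f(z_t)\quad(t<T),\qquad\qquad\hat r_t\approx R(z_t)\quad(t\le T).\tag{3}$$

For the nonparametric model these are equalities. For the parametric model, $\hat f(\hat x_t)\approx\hat f(z_t)$ by Assumption 3. Since $z_t\in B(\hat x_t,a_t)$ by Assumption 2, the residual at $z_t$ is at most $e_f$, and (2) gives $\hat f(z_t)\approx f(z_t)$. The same two steps apply to $\hat R$.

Now if $\hat x_t\approx x_t$, then $z_t\approx x_t$. As $f$ and $R$ are Lipschitz, (3) yields

$$\hat x_{t+1}\approx f(z_t)\approx f(x_t)=x_{t+1}\quad(t<T),\qquad\hat r_t\approx R(z_t)\approx R(x_t)=r_t.\tag{4}$$

Starting from $\hat x_0=x_0$, induction gives $\hat x_t\approx x_t$ and $\hat r_t\approx r_t$ for all $t\le T$. Summing gives $\hat g\approx g$.

If $\gamma L_R=0$, the reward half of (3) still holds, and no induction is needed. Indeed $\gamma^t|R(z_t)-R(x_t)|\le\gamma^tL_R\Delta(z_t,x_t)$, which is zero for $t\ge1$ and at most $L_R\rho_n$ for $t=0$. Again $\hat g\approx g$.

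Finally, $\eta_n\to0$ implies $h\to0$ by Lemma 1. ∎

This completes the proof of the original theorem. The planner enters only through (2), which also gives the two variants in Appendix B.

### 4.3 Averaging the simulated returns

The simulator reports the mean $\hat v$ of $N_s$ independent simulated returns, with initial states drawn from an estimate $\hat p_0$. Theorem 1 says that each return is nearly correct for the actions taken. Those actions are chosen at $\hat x_t$ rather than at $x_t$, so convergence of $\hat v$ also depends on the policy.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $\eta_n\to0$, $\gamma L_R>0$, $N_s\to\infty$, and $\hat p_0\to p_0$ weakly. Suppose also that a true trajectory of $\pi_e$ almost surely visits only continuity points of $x\mapsto\pi_e(\cdot\mid x)$. Then $\hat v\to v^{\pi_e}$ in mean square over the simulator's randomness.*

The proof is in Appendix A. The corollary allows deterministic policies whose decision boundaries are hit with probability zero. The condition on $\hat p_0$ holds almost surely for the empirical distribution of a growing i.i.d. sample from $p_0$.

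## 5. Demonstration in a Synthetic Domain

The following example shows that Assumptions 1–3 and exact planning do not by themselves imply $\hat v\to v^{\pi_e}$. For arbitrary policies, the original theorem must therefore be read as its appendix defines it, in terms of return error.

**Domain details.** Let $\mathcal X=[0,1]$, $\mathcal A=\{0,1\}$, $T=1$, $\gamma=1$, $f(x,a)=x$ and $R(x,a)=x+a$. The initial state is $0$ with probability $1/2$ and uniform otherwise. The evaluation policy plays $0$ at $x=0$ and $1$ elsewhere. The behavior policy plays $1$ at $x=0$ and flips a fair coin elsewhere.

Take $\hat f\equiv1$, $\hat R=R$, $C=1$, $\eta_n=0$ and the empirical $\hat p_0$. With independent episodes, the recorded states for each action almost surely become dense, so Assumptions 1–3 hold.

**Results.** The true return is $0$ from $x_0=0$ and $2x_0+2$ from $x_0>0$. Hence $v^{\pi_e}=3/2$.

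A simulation from $0$ first plays action $0$. The pair $(0,0)$ is never recorded, so both models predict a positive next state, and the second action is $1$. By Theorem 1, the simulated return tends to $1$.

By (4), $|\hat x_1-x_0|\le c\rho_n$ for some constant $c$. A simulation from $x_0>c\rho_n$ therefore plays $1$ twice and returns $2x_0+2+O(\rho_n)$. The share of initial states in $(0,c\rho_n]$ vanishes, and all returns are bounded. As $n,N_s\to\infty$, we obtain
$$\hat v\to\tfrac12\cdot1+\tfrac12\cdot3=2\ne v^{\pi_e}.$$

## 6. Discussion

The MoE simulator is consistent because a small score forces a prediction to lie near a recorded transition, and a plan with small scores is always available. The particular weights in (1) matter little. The proof works for any fixed nonnegative weights that give positive weight to both scores of the first step.

The constant $K$ can grow exponentially with $T$, as it can in the original proof. The explicit return bound of Gottesman et al. (2019) remains the reason to choose the objective (1) when data are scarce, but it is not needed for consistency.

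## References

Asadi, K., Misra, D., and Littman, M. L. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

Billingsley, P. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.

Fonteneau, R., Murphy, S., Wehenkel, L., and Ernst, D. Model-free Monte Carlo-like policy evaluation. *AISTATS*, PMLR 9:217–224, 2010.

Giegrich, M., Oomen, R., and Reisinger, C. $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836, 2023.

Gottesman, O., Liu, Y., Sussex, S., Brunskill, E., and Doshi-Velez, F. Combining parametric and nonparametric models for off-policy evaluation. *ICML*, 2019. arXiv:1905.05787.

Kara, A. D. and Yüksel, S. Robustness to incorrect system models in stochastic control. *SIAM Journal on Control and Optimization*, 2020. arXiv:1803.06046.

Karr, A. F. Weak convergence of a sequence of Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 33:41–48, 1975.

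Ng, A. Y. and Jordan, M. I. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

Timor, N., Shwartz-Ziv, R., Goldblum, M., LeCun, Y., and Harel, D. On training in imagination. arXiv:2605.06732, 2026.

## Appendix A. Proof of Corollary 1

We use Skorokhod's representation theorem: weakly convergent probability laws on a separable metric space can be realized by almost surely convergent random variables on a common space (Billingsley, 1999, Theorem 6.7). Choose $\hat x_0\sim\hat p_0$ and $x_0\sim p_0$ in this way, so that $\hat x_0\to x_0$ almost surely. The induction (4) needs only $\hat x_0\approx x_0$ to start, so it remains valid after we add $\Delta(\hat x_0,x_0)$ to $h$.

Drive the simulator and a true trajectory of $\pi_e$ with common random numbers, as in Ng and Jordan (2000). Number the finitely many actions, put $F_i(y)=\sum_{j\le i}\pi_e(j\mid y)$, and draw independent uniform variables $U_0,\dots,U_T$ on $(0,1)$, independently of the initial states. At time $t$ and state $y$, each trajectory plays the least $i$ with $U_t\le F_i(y)$.

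Almost surely, every $F_i$ is continuous at $x_t$ and $U_t\ne F_i(x_t)$. The action played at time $t$ is then the same for all $y$ near $x_t$. If the two trajectories take the same actions before time $t$ for all large $n$, then (4) gives $\hat x_t\to x_t$, so they also take the same action at time $t$ for all large $n$. By induction all their actions eventually agree, and $\hat g\to g$ almost surely.

The function $R$ is bounded, by Lemma 1 and Lipschitz continuity. By (3), $\hat g$ is therefore uniformly bounded for large $n$. Bounded convergence gives $\mathbb E\hat v=\mathbb E\hat g\to v^{\pi_e}$, and $\operatorname{Var}\hat v=O(1/N_s)\to0$. ∎

## Appendix B. Consistency Without a Bound on Planning Error

Fix $\alpha>0$, and let the *greedy rule* select the model with the smaller value of $e_f+\alpha e_R$.

**Corollary 2** (Lemma 4 and Theorem 3 of Gottesman et al., 2019). *Under Assumptions 1–3, the return error is $O(\rho_n)$ for each of the following selection rules:*

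1. *the greedy rule;*
2. *MCTS that evaluates the all-greedy rollout at least once and selects the first model of the cheapest rollout it has evaluated.*

*Proof.* Comparison with the nonparametric model shows that the greedy choice has $e_f+\alpha e_R\le(L_f+\alpha L_R)\rho_n$. This gives (2), with $h=\rho_n$, for the first rule. It also shows that the all-greedy rollout costs $O(\rho_n)$. The cheapest evaluated rollout costs no more, which gives (2) for the second rule. The rest of the proof of Theorem 1 applies unchanged, with constants that also depend on $\alpha$. ∎
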